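# Unimodular Functions with Few Fourier Coefficients over Abelian Groups and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the complex functions $f$ on a finite Abelian group for which both $f$ and $1/f$ have at most $m$ nonzero Fourier coefficients. Unimodular functions with $m$ coefficients are the main example. For every $\epsilon>0$, the group splits into cosets of index at most $\exp(C_\epsilon m^\epsilon)$, on each of which $f$ is a constant multiple of one character. If two functions with at most $m$ coefficients have product zero, there is a splitting with the same bound such that one of them vanishes on each coset. The constant $C_\epsilon$, which we do not compute, is independent of the group and of the coefficients.

This addresses a question of Sitharam and Straney on the supports of unimodular polynomials. In particular, for $p$ prime, a unimodular function on $\mathbb Z_p^n$ is either a multiple of a character or has $(\log p)^{\omega(1)}$ nonzero coefficients. We also give applications to cyclotomic integers and to Boolean functions that are quotients of sparse Fourier expansions.

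**Keywords:** Abelian groups, cyclotomic integers, entropy, Fourier sparsity, parity decision trees, unimodular polynomials, units, zero divisors.

## 1 Introduction

A trigonometric polynomial of constant modulus on the circle has only one term. On a finite Abelian group there are other examples: split the group into a few cosets and use a different character on each. It is natural to ask whether every unimodular function with few Fourier coefficients arises in this way.

Sitharam and Straney [16] met this question while constructing uniform sample sets. Their recovery algorithms need the set $Q$ of frequencies to be a subgroup, and they asked what structure $Q$ has in general. They posed the problem for Boolean functions on $\mathbb Z_p^n$, and then for the set of nonzeroes, among tuples of $p$-th roots of unity, of a polynomial whose coefficients have modulus 1.

One approach uses only the additive structure of $Q$. If $|f|=1$ and $|Q|=m\ge2$, then no element of $Q-Q$ has a unique representation. In $\mathbb Z_p$ this forces $m=\Omega(\log p)$. It forces no more, since there are sets of size $O(\log p)$ without a unique difference [17]; see [11] for general groups.

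More is known for Boolean functions. On $\mathbb Z_2^n$ they have parity decision trees of depth $O(\sqrt m)$ [20], [12], whose leaves are cosets of index $\exp(O(\sqrt m))$. This is the best published bound we know in terms of $m$ alone. See [9], [19] for obstacles to improving it, [21] for functions of small degree over $\mathbb F_2$, and [15], [14], [5] for other groups. A unimodular function, however, can take a continuum of values, and its coefficients can be arbitrarily small. Norm estimates do not detect the structure we want. For example, if $\chi$ is a character of $\mathbb Z_p$, then $(2\chi-1)/(2-\chi)$ is unimodular and lies within $O(2^{-m})$ of a sum of $m$ characters, however large $p$ is.

There are two main results. Both concern functions $f,g$ with at most $m$ nonzero Fourier coefficients whose product is constant.

The first is Theorem 9, in Subsection 3.1. Suppose the two spectra are covered by translates of a progression that has no short torsion. Then, unless only boundedly many translates are needed, adding $m^{\epsilon}$ generators and lengthening the progression saves a constant fraction of the translates for one of the spectra.

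The second is Theorem 10, in Subsection 3.2, and follows by iteration. **Every finite Abelian group carrying such a pair has a partition into cosets of index at most $\exp(C_\epsilon m^\epsilon)$ with the following property. If $fg\neq0$, then $f$ is a multiple of a character on each coset. If $fg=0$, then $f$ or $g$ vanishes on each coset.** The constant comes from a compactness argument, and we give no algorithm for finding the partition. The index cannot be made polynomial in $m$, even for Boolean functions [13].

For $\mathbb Z_p^n$, the theorem raises the logarithmic lower bound on $m$ above every power of $\log p$. For $\mathbb Z_2^n$, it gives parity decision trees of depth $m^{o(1)}$ for Boolean functions that are merely *quotients* of two expansions with $m$ terms.

The proof adds many random frequencies and conditions on their sum. For a suitable number of summands, the conditional distribution of one summand behaves like a distribution on monomials of bounded degree. A product of polynomials of bounded degree cannot cancel almost completely, and this gives a contradiction.

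Several ideas come from earlier work. The entropies we use are those of Kaimanovich and Vershik [10]. Studying all representations of a long sum was suggested by work on locally correctable codes [1]. The closest additive result we know is the theorem of Cohen and Zakharov [6] that sets of moderate doubling in $\mathbb F_2^n$ have large intersections with affine subspaces of low dimension. Subsection 2.1 is a form of rectification [3]. Subsection 2.2 adapts Enflo's inequality for products of polynomials [7], [2], together with the idea of proving it by differentiation.

**Organization.** Section 2 collects notation and two algebraic tools. Section 3 proves the main results. Section 4 contains applications and open problems.

## 2 Preliminaries and basic lemmas

Throughout, $G$ is a finite Abelian group and $\Gamma$ is its dual, written additively. A function on $G$ is written $f=\sum_{\gamma\in\Gamma}\hat f(\gamma)\chi_\gamma$. Its *spectrum* is $\operatorname{spt}\hat f$, and $f$ is *$m$-sparse* if the spectrum has at most $m$ elements. For $V\le\Gamma$, the annihilator $V^\perp\le G$ has index $|V|$.

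**Observation 1.** *The dual of $V^\perp$ is $\Gamma/V$. For $x\in G$, the function $y\mapsto f(x+y)$ on $V^\perp$ has coefficient $\sum_{\gamma\in U}\hat f(\gamma)\chi_\gamma(x)$ at the coset $U\in\Gamma/V$. In particular, its spectrum lies in the image of $\operatorname{spt}\hat f$.*

Entropy $H$ and relative entropy $\mathrm{KL}$ use natural logarithms. We need the following standard inequalities; see [4], and [8] for the last.

**Fact 2.** *In 1–3, $\pi$ and $\pi'$ are distributions on a finite set, $\lambda=\ln(\pi/\pi')$, and $\mathrm{KL}=\mathbb E_\pi\lambda<\infty$.*

1. *If $\pi'(E)\le e^{-x}$ with $x>0$, then $\pi(E)\le(\mathrm{KL}+1)/x$.*
2. *$\pi(E\cap\{\lambda\le x\})\le e^x\pi'(E)$. Hence the negative part of $\lambda$ has mean at most 1 under $\pi$.*
3. *$\|\pi-\pi'\|_1^2\le2\,\mathrm{KL}$. Also $\pi'(\{\pi'>2\pi\})\le7\,\mathrm{KL}$, because $x\ln x-x+1$ is nonnegative and exceeds $1/7$ on $[0,1/2]$.*
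4. *If each of $n$ events has probability at least $q$ given the past, then at most $qn/2$ of them occur with probability at most $e^{-qn/8}$.*
5. *Let $F,F_1,\dots,F_\ell$ be functions of $\ell\ge2$ independent variables, where $F_i$ does not depend on the $i$-th. Then $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$. If all $F_i\ge0$, then $\mathbb E\prod_iF_i^{1/(\ell-1)}\le\prod_i(\mathbb EF_i)^{1/(\ell-1)}$.*

### 2.1 Progressions without Short Torsion

For a list $\mathbf e=(e_1,\dots,e_t)$ in $\Gamma$, put $\phi(n)=\sum n_ie_i$ for $n\in\mathbb Z^t$, and
$$\langle\mathbf e\rangle_K=\{\phi(n):|n|_\infty\le K\}.$$
Lists may be empty or contain repetitions. For a set $R$ of integer vectors, $\operatorname{sat}R$ is the group of integer vectors in its rational span. The quotient by $\operatorname{sat}R$ is free Abelian.

**Definition 3.** The list $\mathbf e$ is *$K$-torsion-free* if $\phi$ vanishes on $\operatorname{sat}\{n\in\ker\phi:|n|_\infty\le K\}$.

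**Lemma 4.** *For every list $\mathbf e$ of length $t$ and every $K\ge1$, there is $V\le\Gamma$ with $|V|\le(tK)^t$ such that the image of $\mathbf e$ in $\Gamma/V$ is $K$-torsion-free.*

*Proof.* Start with $\Lambda=\{0\}$. As long as some $n\notin\Lambda$ has $|n|_\infty\le K$ and $\phi(n)\in\phi(\Lambda)$, replace $\Lambda$ by $\Lambda'=\operatorname{sat}(\Lambda\cup\{n\})$. There are at most $t$ steps.

If $j=[\Lambda':\Lambda+\mathbb Zn]$, a step multiplies $|\phi(\Lambda)|$ by at most $j$ and the covolume of $\Lambda$ by at most $tK/j$. The covolume starts at 1 and never falls below 1. So at the end $V=\phi(\Lambda)$ has the required size. Every relation modulo $V$ with $|n|_\infty\le K$ lies in $\Lambda=\operatorname{sat}\Lambda$, which maps into $V$. □

**Lemma 5.**

1. *Let $\mathbf e$ be $4K$-torsion-free. Let $f,g$ be nonzero functions with spectra in $\langle\mathbf e\rangle_K$ and with constant product. Then the constant is nonzero, and $f$ is a multiple of a character.*
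2. *Let $A$ be a list of length $N\ge1$, and let $\mathbf e$ be $(4N)^{N+2}K$-torsion-free. Let $\mathcal F$ be a finite family of nonzero functions, each with spectrum in $\alpha+\langle\mathbf e\rangle_K$ for some $\alpha\in\langle A\rangle_1$. Then there is a linear functional $\psi$ such that $\psi(f)\ne0$ and $\psi(ff')=\psi(f)\psi(f')$ for all $f,f'\in\mathcal F$.*

*Proof.* (1) Let $\Lambda=\operatorname{sat}\{n\in\ker\phi:|n|_\infty\le4K\}$. Two vectors of norm at most $2K$ have the same image in $\Gamma$ exactly when they are congruent modulo $\Lambda$. Thus $f$ and $g$ lift to the Laurent polynomial ring $\mathbb C[\mathbb Z^t/\Lambda]$ with the same product. This ring is a domain, and its units have one term.

(2) The two lists define a map $\mathbb Z^N\oplus\mathbb Z^t\to\Gamma$. Let $R$ be the set of vectors $(u,n)$ in its kernel with $|u|_\infty\le4$ and $|n|_\infty\le4K$, and let $\Lambda=\operatorname{sat}R$.

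We first show that $(0,n)\in\Lambda$ implies $\phi(n)=0$. By Cramer's rule, the linear dependencies among the first components of $R$ are spanned by dependencies with at most $N+1$ terms and integer coefficients of size at most $(4N)^N$. Each gives a vector $(0,n')$ with $\phi(n')=0$ and $|n'|_\infty\le(4N)^{N+2}K$. Our $n$ lies in the rational span of these $n'$, so $\phi(n)=0$ by hypothesis.

A homomorphism $\mathbb Z^{N+t}/\Lambda\to\mathbb C^\times$ gives a well-defined value $\psi(\chi_\gamma)$ for $\gamma\in\langle A\rangle_2+\langle\mathbf e\rangle_{2K}$, since two representations of $\gamma$ within these bounds differ by an element of $R$. Put $\psi(\chi_\gamma)=0$ for other $\gamma$, and extend linearly. Then $\psi(ff')=\psi(f)\psi(f')$ on $\mathcal F$.

Lift the spectrum of each $f\in\mathcal F$ using a single first component. Distinct frequencies remain distinct modulo $\Lambda$, by what we showed above. So $f$ becomes a nonzero Laurent polynomial, and a generic homomorphism gives $\psi(f)\ne0$ for all $f\in\mathcal F$. □

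### 2.2 Products of Weighted Polynomials

We need to measure cancellation without using the magnitudes of the coefficients. A *weighted scalar* is a finite formal sum $\rho=\sum_wa_w[w]$, with $a_w\in\mathbb C$ and real weights $w>0$. Multiplication is given by $[w][w']=[ww']$, and we set $[0]=0$. Define the *mass* and the *size* of $\rho$ by
$$|\rho|=\sum_{a_w\ne0}w,\qquad \|\rho\|=\operatorname{Leb}\Big\{s>0:\sum_{w\ge s}a_w\ne0\Big\}.$$
A *weighted polynomial* is a polynomial with weighted scalars as coefficients. Its mass and size are the sums of those of its coefficients.

Mass and size are subadditive. Multiplication by one term $a[w]$ with $a\neq0$ multiplies both by $w$. It follows that
$$\|P\|\le|P|,\qquad|PP'|\le|P||P'|,\qquad\|PP'\|\le|P|\,\|P'\|.$$
Also $\|a[w]-a[w']\|\le|w-w'|$. If $P$ is homogeneous of degree $d\ge1$, then summing over all variables $y$ gives
$$\|P\|\le\sum_y\|\partial_yP\|\le d\|P\|,\tag{1}$$
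and the same holds for mass. Characteristic zero is used here.

**Lemma 6.** *For every $\alpha\in(0,1]$ there is $\beta_0>0$ such that weighted scalars with $\|\rho\|\ge\alpha|\rho|$ and $\|\rho'\|\ge\alpha|\rho'|$ satisfy $\|\rho\rho'\|\ge\beta_0|\rho||\rho'|$.*

*Proof.* Otherwise there is a sequence of such pairs, scaled to mass 1, with $\|\rho\rho'\|\to0$. Terms of weight below $\alpha^2/2$ do not affect the tail sums of $\rho$, $\rho'$ or $\rho\rho'$ at any $s\ge\alpha^2/2$. Each factor has at most $2/\alpha^2$ other terms.

Pass to a subsequence in which the number of these terms is fixed and their weights converge. Group the terms by their limits. We may assume that the coefficient sum of each group is always zero or never zero.

Since $\|\rho\|\ge\alpha$, some group with limit at least $\alpha$ has nonzero sum. Let $w$ be the largest such limit, and define $w'$ in the same way. For every $s$ in a fixed interval just below $ww'$, the tail sum of $\rho\rho'$ at $s$ is eventually the product of these two nonzero sums. Indeed, every other pair of groups whose limits have product at least $ww'$ includes a group with sum zero. Hence $\liminf\|\rho\rho'\|>0$, a contradiction. □

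The next theorem is the analogue of Enflo's inequality, which concerns the $\ell_1$ norm of the coefficients.

**Theorem 7.** *For all $d\ge0$ and $\alpha\in(0,1]$ there is $\beta(d,\alpha)>0$ with the following property. Let $P,P'$ be weighted polynomials of mass at most 1, in any number of variables. If their parts of degree at most $d$ both have size at least $\alpha$, then $\|PP'\|\ge\beta(d,\alpha)$.*

*Proof.* Consider sequences of homogeneous weighted polynomials of fixed degree and bounded mass. Call such a sequence *null* if its size tends to 0, and *large* if its size has positive lower limit.

In a large sequence $F$, the coefficients $F_I$ whose size is at least a small constant times their mass have total mass bounded below. So Lemma 6 shows that
$$\liminf\sum_{I,I'}\|F_IF'_{I'}\|>0\quad\text{whenever $F$ and $F'$ are large.}\tag{2}$$

*Step 1: if $F'$ is large of degree $e$ and $FF'$ is null, then $F^{e+1}$ is null.* For homogeneous $E$ of bounded degree, the identity
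$$F^{j+1}\partial_yE=F\,\partial_y(F^jE)-j(\partial_yF)F^jE$$
and (1) give $\sum_y\|F^{j+1}\partial_yE\|=O(\|F^jE\|)$. Applying this $e$ times gives
$$\sum_{y_1,\dots,y_e}\|F^{e+1}\partial_{y_1}\cdots\partial_{y_e}F'\|=O(\|FF'\|)\to0.$$
Every coefficient of $F'$ occurs among these derivatives, up to a positive integer factor. By (2), $F^{e+1}$ has no large subsequence.

*Step 2: no large sequence has a null power.* We use induction on the degree. Degree 0 follows from (2). Suppose $F$ is a counterexample of positive degree. After passing to a subsequence, there is $N\ge2$ such that $F^N$ is null and $F^{N-1}$ is large. By (1),
$$\sum_y\|F^{N-1}\partial_yF\|\to0.$$
Again by (1), the derivatives $\partial_yF$ whose size is at least a small constant times their mass have total mass bounded below. One of them therefore satisfies $\|F^{N-1}\partial_yF\|=o(|\partial_yF|)$. Rescale its weights to mass 1. We obtain a large sequence $E$ of smaller degree with $EF^{N-1}$ null. By Step 1 a power of $E$ is null, contrary to the induction hypothesis.

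Thus a product of two large sequences is never null. If the theorem fails, take a sequence with $\|PP'\|\to0$ in which each homogeneous part of degree at most $d$ is either large or null. Let $P_i$ and $P'_j$ be the large parts of least degree. The part of $PP'$ of degree $i+j$ is $P_iP'_j$ plus a null sequence. This is a contradiction. □

## 3 Functions with few Fourier coefficients and constant product

**Definition 8.** The *covering number* $N(f;\mathbf e,K)$ is the least number of translates of $\langle\mathbf e\rangle_K$ that cover the spectrum of $f$.

A *coset tree* has root $G$. Each internal node is a coset $x+U$, and its children are the cosets within it of one proper subgroup of $U$. The *index* of the tree is the largest index in $G$ of a leaf.

The leaves of a coset tree partition $G$. On $\mathbb Z_2^n$, a coset tree of index $2^h$ gives a parity decision tree of depth $h$.

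### 3.1 Folding the Spectra

**Theorem 9.** *For every $\epsilon\in(0,1)$ there are $\eta\in(0,1)$ and $m_0$ such that the following holds for integers $m\ge m_0$ and $K\ge1$. Put $K^+=K\lceil\exp(m^\epsilon)\rceil$, and let $\mathbf e$ be a $K^+$-torsion-free list of length at most $m$. Suppose $fg$ is constant, and that $N_f=N(f;\mathbf e,K)$ and $N_g=N(g;\mathbf e,K)$ satisfy*
$$N_f+N_g\le m,\qquad N_fN_g\ge1/\eta.$$
*Then appending at most $m^\epsilon$ elements to $\mathbf e$ gives a list $\mathbf e'$ with*
$$N(f;\mathbf e',K^+)\,N(g;\mathbf e',K^+)\le(1-\eta)N_fN_g.$$

A useful example is a spectrum $\{\alpha_i+\beta_j\}$ with independent $\alpha_i,\beta_j$. A sum of a moderate number of random frequencies reveals which $\alpha_i$ and $\beta_j$ were used, but not how they were paired. Each frequency compatible with the sum depends on at most two of the actual summands, and behaves like a monomial of degree two. The proof finds a similar description whenever the covering numbers cannot be reduced.

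*Proof.* Put $k=\lceil10^4/\epsilon\rceil$, $D^*=4^k$ and $\beta=\beta(400D^*,1/20)$. Choose an integer $L\ge400D^*+2$, and then $\eta$, so that
$$800D^*/\sqrt L\le\beta/8,\qquad\eta\le\beta/8,\qquad2^{L+1}\eta^{1/L}\le1/100.\tag{3}$$
These constants depend only on $\epsilon$. Asymptotic notation refers to $m\to\infty$ with $\epsilon$ fixed, and is uniform in all other data.

Let $\mathcal C_f$ be the set of centres of a smallest cover for $f$. Write $f=\sum_{c\in\mathcal C_f}f_c$, where $f_c$ has spectrum in $c+\langle\mathbf e\rangle_K$. By minimality, every $f_c$ is nonzero. Do the same for $g$.

Let $\mathcal C$ be the disjoint union of the two *sides* $\mathcal C_f$ and $\mathcal C_g$. We regard centres as elements of $\Gamma$ when adding them. Let $\mu$ give each side probability $1/2$, spread uniformly.

Order each side. For a list $A$, call $c$ *$A$-redundant* if $c-c^*\in\langle\mathbf e,A\rangle_{K^+/m}$ for some earlier centre $c^*$ on the same side. Chains of such relations have length less than $m$, so the other centres give covers by translates of $\langle\mathbf e,A\rangle_{K^+}$. If the theorem fails, we therefore have
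$$\mu(\{c:c\text{ is $A$-redundant}\})<\eta\quad\text{for every list $A$ of length at most }m^\epsilon.\tag{4}$$
We assume (4) and derive a contradiction.

**The random sum.** We add noise to the centres so that their sum hides small displacements along $\mathbf e$. Let $\xi=\phi(n)$, where $n$ is a uniform integer vector with $|n|_\infty\le m^4K$. Let $\xi^{(r)}$ be a sum of $r$ independent copies of $\xi$. Let $a_1,a_2,\dots$ be independent samples from $\mu$, independent of all noise.

Put $b=\lfloor m^{4^{-k}}\rfloor$ and $J^*=b^{2^k}\le m^{1/k}$. Each term of
$$\Psi(r)=\sum_{j\le J^*}H\big(a_1,\dots,a_j\mid a_1+\dots+a_j+\xi^{(r)}\big)$$
is nondecreasing in $r$, and $0\le\Psi\le(J^*)^2\ln m$. So some power $r$ of $J^*$, with exponent at most $(J^*)^2\ln m$, satisfies
$$\Psi(J^*r)-\Psi(r)\le1.\tag{5}$$

Let $z_1,z_2,\dots$ be independent copies of $\xi^{(r)}$. Put $x_j=a_j+z_j$ and $S_j=x_1+\dots+x_j$. Any sum of at most $J^*$ of the $z_j$ lies in $\langle\mathbf e\rangle_{K_1}$, where
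$$K_1=J^*rm^4K,\qquad\ln(K_1/K)=o(m^\epsilon).\tag{6}$$

The numbers $h_j=H(a_1\mid S_j)$ lie in $[0,\ln m]$, and they are nondecreasing by data processing. Since $H(a_{i+1}\mid S_j,a_1,\dots,a_i)\ge h_{j-i}$, as one sees by also conditioning on $z_1,\dots,z_i$, we have
$$H(a_1,\dots,a_n\mid S_j)\ge h_j+h_{j-1}+\dots+h_{j-n+1}\qquad(n\le j).\tag{7}$$

**Claim 1.** *There are integers $J\in[b,J^*]$ and $D\in[1,D^*]$ such that $J^D\le m^{5/k}$ and*
$$h_J-h_j\le D\ln(J/j)\qquad(J^{2/3}\le j\le J).\tag{8}$$

Among the $k$ values $J_0=b^{2^i}$ with $0\le i<k$, one satisfies $h_{J_0^2}-h_{J_0}\le(\ln m)/k$. Put $D=\lceil2\ln m/(k\ln J_0)\rceil$, which is at most $D^*$ for large $m$. Let $J$ minimize $h_j-D\ln j$ on $[J_0,J_0^2]$.

Comparison with the right endpoint gives $D\ln(J_0^2/J)\le(\ln m)/k\le\frac D2\ln J_0$. Thus $J^{2/3}\ge J_0$, and (8) follows from minimality. Finally, $J^D\le J_0^{2D}\le m^{4/k}J_0^2\le m^{5/k}$. This proves Claim 1.

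In particular, $h_J-h_{J-n}\le2Dn/J$ for $n\le J/2$. Write $S=S_J$. Let $\nu_s$ be the distribution of $a_1$ given $S=s$, and put $\nu=\nu_S$. By (7),
$$\mathbb E\,\mathrm{KL}\big(\operatorname{law}(a_1,\dots,a_n\mid S)\,\big\|\,\nu^{\otimes n}\big)\le2Dn^2/J\qquad(n\le J/2).\tag{9}$$

For a list $A$, put $X(A)=\langle A\rangle_1+\langle\mathbf e\rangle_{2K_1}$. For each $s$, choose a list $A(s)$ of $J^2$ centres that maximizes $\nu_s(X(A(s)))$.

**Claim 2.** $\Pr[a_1\notin X(A(S))]=o(1)$.

Fix $q\in(0,1/2)$ and let $n=\lceil q^2J\rceil$. Call $s$ *spread* if $\nu_s(X(A(s)))<1-q$.

Form an array with $n$ rows and $J$ columns. In row $j$, put $a_j$ at a uniformly random position. Fill the other positions with independent samples from $\nu$. Read the array row by row, and call an entry *new* if it is outside $X(A)$, where $A$ lists all earlier entries. Define two events:

- $E_1$: the sum $S$ is spread, and at most $qn/2$ of the placed entries $a_j$ are new.
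- $E_2$: more than $qn/2$ of them are new, and $S_n-\sum_{j\le n}a_j\in\langle\mathbf e\rangle_{K_1}$.

The last containment always holds. So whenever $S$ is spread, $E_1$ or $E_2$ occurs.

Now use a reference distribution in which $(S,S_n)$ keeps its distribution, but $a_1,\dots,a_n$ are drawn independently from $\nu$. Given $(S,S_n)$, the array entries are then independent samples from $\nu$, independent of the chosen positions. If $S$ is spread, each entry is new with probability at least $q$ given the earlier ones. Thus $E_1$ has reference probability at most $e^{-qn/8}$.

For $E_2$, fix the array and $S_n$. Fix also the set of rows whose chosen entry is new, and the positions in the other rows. At most one choice of the remaining positions satisfies the containment. Indeed, two choices would give a signed sum of new entries lying in $\langle\mathbf e\rangle_{2K_1}$, and the last entry in that sum would not be new. So $E_2$ has reference probability at most $2^nJ^{-qn/2}$.

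The event $E_1$ does not involve $S_n$. By (9) and Fact 2(1), $\Pr[E_1]\le16Dq+o(1)$. When $S_n$ is included, the relative entropy is
$$nh_J-H(a_1,\dots,a_n\mid S_n)\le\sum_{j\le n}(h_J-h_j)\le J^{2/3}\ln m+DJ,$$
by (7), (8) and the independence of $S-S_n$ from the first $n$ summands. Hence $\Pr[E_2]=O_q(1/\ln J)$.

The probability in the claim is therefore at most $(1+16D^*)q+o(1)$. Since $q$ is arbitrary, Claim 2 follows.

**Blocks and labels.** Partition $\{1,\dots,J\}$ into blocks $I_1,\dots,I_L$ whose sizes differ by at most 1, with $1\in I_1$. Let $B_i=\sum_{j\in I_i}x_j$, and let $B'_i$ be independent copies. Put
$$A_i=A(S-B_i+B'_i),\qquad X_i=X(A_i).$$
These do not depend on $B_i$. Let $\nu_i$ be the distribution of $a_j$ given $S-B_i$, for any $j\notin I_i$. Claims 1 and 2 give
$$\mathbb E\,\nu_i(\mathcal C\setminus X_i)=o(1),\qquad\sum_i\mathbb E\,\mathrm{KL}(\nu_i\|\nu)=\sum_i(h_J-h_{J-|I_i|})\le2D.\tag{10}$$
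Define the labels
$$T(c)=\{i:c\notin X_i\},\qquad T^+(c)=\{1\}\cup T(c)\cup\{i:\nu(c)>2\nu_i(c)\}.$$
In the next two claims, $c$ and $c'$ are fresh independent samples from $\nu$, given all the other variables.

**Claim 3.** *$\mathbb E|T^+(c)|\le16D$, and $\Pr[T(c)\cap T(c')\ne\emptyset]\le400D/\sqrt L$.*

By Fact 2(3) and (10), on average at most $14D$ indices satisfy $\nu(c)>2\nu_i(c)$. The other indices of $T(c)$ contribute at most $2\sum_i\mathbb E\,\nu_i(\mathcal C\setminus X_i)=o(1)$. This proves the first assertion.

For the second, put $p_i=\nu(\mathcal C\setminus X_i)$ and $\delta=L^{-1/2}$. We show that all $p_i$ are usually at most $\delta$. Let $n=|I_1|$ and $\mathbf a=(a_j)_{j\in I_1}$. For $i\ne1$, put
$$\lambda_i=\ln\frac{\Pr[\mathbf a\mid S-B_i]}{\prod_{j\in I_1}\nu(a_j)},$$
where probabilities are evaluated at the observed values. By (7) and (8),
$$\mathbb E\lambda_i\le n(h_J-h_{J-|I_i|-n})\le5Dn/L.$$
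We also need
$$\mathbb E|\lambda_i-\lambda_{i'}|=o(J)\qquad\text{if }|I_i|=|I_{i'}|.\tag{11}$$

To prove (11), remove all noise except $z_1$, and write $Y_i=z_1+\sum_{j\notin I_i}a_j$. The logarithm of $\Pr[\mathbf a\mid Y_i]/\Pr[\mathbf a\mid S-B_i]$ is a log-likelihood ratio. Its mean is the mutual information of $\mathbf a$ and $Y_i$ given $S-B_i$, which is at most 1 by (5). By Fact 2(2), its absolute mean is at most 3.

Write $\iota(Y)$ for minus the logarithm of the probability of the observed value of $Y$. Then
$$\ln\Pr[\mathbf a\mid Y_i]=\sum_{j\in I_1}\ln\mu(a_j)+\iota(Y_i)-\iota\Big(Y_i-\sum_{j\in I_1}a_j\Big).$$
Let $Y$ be $z_1$ plus any fixed subset of the $a_j$. For each summand $a_j$,
$$\iota(Y)-\iota(Y-a_j)=\ln\Pr[a_j\mid Y]-\ln\mu(a_j).$$
This has second moment $O(\ln^2m)$, because $a_j$ takes at most $m$ values. Fact 2(5), applied with $z_1$ fixed, gives $\mathbb E\operatorname{Var}(\iota(Y)\mid z_1)=O(J\ln^2m)$. The conditional mean of $\iota(Y)$ depends only on $z_1$ and the number of summands. This proves (11).

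There are at most two block sizes. So (11) and Fact 2(2) give $\mathbb E\max_{i\ne1}\max(\lambda_i,0)\le11Dn/L$. Hence, except with probability $176D/\sqrt L$, every $\lambda_i$ is at most $\delta n/16$. By (10), except with probability $o(1)$, each $X_i$ with $i\ne1$ misses at most $\delta n/2$ entries of $\mathbf a$.

Now fix $S-B_i$, $B_i$ and $B'_i$, and suppose $p_i>\delta$. Under $\nu^{\otimes n}$, the set $X_i$ misses at most $\delta n/2$ entries with probability at most $e^{-\delta n/8}$. By Fact 2(2), the true probability that this happens together with $\lambda_i\le\delta n/16$ is at most $e^{-\delta n/16}$. Therefore
$$\Pr\Big[\max_{i\ne1}p_i>\delta\Big]\le176D/\sqrt L+o(1).$$
The same argument with $I_2$ in place of $I_1$ handles $p_1$. When all $p_i\le\delta$, the labels meet with conditional probability at most $\sum p_i^2\le\delta\sum p_i$. Since $\mathbb E\sum p_i\le16D$, Claim 3 follows.

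**Monomials.** Let $\Omega=\{0\}\cup\mathcal C\cup(\mathcal C+\mathcal C)\subseteq\Gamma$, so that $|\Omega|\le m^2$. For each $i$, join two points of $\Omega$ when their difference lies in $X_i$. Give each component $U$ of this graph its own variable $y_{i,U}$, except that $y_{i,U}=1$ when $0\in U$. For $w\in\Omega$, let $M(w)$ be the product over $i$ of the variable of its component.

If $c'\in X_i$, then $c'$ is joined to 0, and $c+c'$ is joined to $c$. Thus $\deg M(c)\le|T(c)|$, and
$$M(c+c')=M(c)M(c')\qquad\text{if }T(c)\cap T(c')=\emptyset.\tag{12}$$
Let $c^*$ be the first centre on the side of $c$ with $M(c^*)=M(c)$. Following paths in the graphs shows that
$$c-c^*\in\langle A_i\rangle_{m^2}+\langle\mathbf e\rangle_{2m^2K_1}\qquad\text{for every }i.\tag{13}$$
Put $d=400D$.

**Claim 4.** $\Pr[\,|T^+(c)|\le d\text{ and }c^*\ne c\,]\le1/100+o(1)$.

Fix $T\subseteq\{1,\dots,L\}$ with $1\le|T|\le d$. We construct a list $A_T$ of length at most $J^{3|T|}$ such that, with probability $1-o(1)$,
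$$c-c^*\in W_T:=\langle A_T\rangle_{m^2}+\langle\mathbf e\rangle_{m^{3|T|}K_1}.\tag{14}$$
The list will depend only on $(B_i)_{i\notin T}$ and on auxiliary variables $\omega$. These include the $B'_i$ and are independent of $(B_1,\dots,B_L,c)$.

For $T=\{i\}$, take $A_i$. Suppose $A_T$ has been constructed, and let $i\notin T$. Put $w_0=c-c^*$ if (14) holds, and $w_0=0$ otherwise. Keep $\omega$ and the other block sums fixed, and resample the pair $(B_i,c)$ independently $J^3$ times. This produces elements $w_l$ and lists $A_T^{(l)}$ for $1\le l\le J^3$.

Let $A_{T\cup\{i\}}$ be the concatenation of these lists, and add the new copies of $B_i$ to $\omega$. The new list does not depend on $B_j$ for $j\in T\cup\{i\}$.

The elements $w_0,w_1,\dots$ are exchangeable. They all lie in the set in (13) for the same $A_i$. Fix a representation of each in that set, and take any $R=\lceil J^{5/2}\rceil$ of them. Their $2^R$ subset sums have at most $(2Rm^2+1)^{J^2}<2^R$ different coefficient vectors on $A_i$, so two of these vectors agree. Hence one of the $R$ elements is a combination of the others with coefficients $0,\pm1$, plus an element of $\langle\mathbf e\rangle_{2Rm^2K_1}$.

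It follows that fewer than $R$ of all the $w_l$ lack such a representation in terms of the others. By exchangeability, $w_0$ has one with probability at least $1-R/J^3$. In that case $w_0\in W_{T\cup\{i\}}$, because $J^3\le m$. This completes the construction.

We have $J^{3d}\le m^{6000/k}\le m^\epsilon$, and $m^{3d}K_1\le K^+/m$ by (6). So if (14) holds and $c^*\ne c$, then $c$ is $A_T$-redundant, and (4) applies to $A_T$. It remains to pass from $\mu$ to $\nu$.

Let $\ell=L-|T|\ge2$. For a fixed centre $c$ and $i\notin T$, put
$$F_i(c)=\mathbb E[\nu_i(c)\mid(B_j)_{j\notin T}]/\mu(c).$$
This has mean 1 and does not depend on $B_i$. By Fact 2(5), $F(c)=\min_{i\notin T}F_i(c)$ satisfies $\mathbb EF(c)^{\ell/(\ell-1)}\le1$.

When $T^+(c)=T$, we have $\nu(c)\le2\nu_i(c)$ for all $i\notin T$. Average over the blocks in $T$, on which $A_T$ does not depend. Hölder's inequality and (4) then give
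$$\Pr[T^+(c)=T,\ c\text{ is $A_T$-redundant}]\le2\,\mathbb E\sum_{c\text{ is $A_T$-redundant}}\mu(c)F(c)\le2\eta^{1/\ell}.$$
Summing over $T$ and using (3) proves Claim 4.

**The contradiction.** Put $X_0=X(A(S))$. Apply Lemma 5(2), with $N=J^2$ and scale $3K_1$, to the pieces $f_c$ and $g_c$ with $c\in X_0$. Its hypothesis holds by (6) and $J^2\ln J=o(m^\epsilon)$. With the resulting functional $\psi$, define
$$P=\sum_{c\in\mathcal C_f}\psi(f_c)[\nu(c)]M(c),\qquad P'=\sum_{c\in\mathcal C_g}\psi(g_c)[\nu(c)]M(c).$$
Both have mass at most 1.

Call $c$ *good* if $c\in X_0$, $|T^+(c)|\le d$ and $c^*=c$, and *bad* otherwise. By Claims 2–4, $\mathbb E\,\nu(\text{bad})\le0.06$. The good centres on one side contribute distinct monomials of degree at most $d$, with nonzero values of $\psi$. So the part of $P$ of degree at most $d$ has size at least $\nu(\mathcal C_f)-2\nu(\text{bad})$, and similarly for $P'$.

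By (9) and Fact 2(3), the distribution of $(a_1,a_2)$ given $S$ has expected $\ell_1$ distance $o(1)$ from $\nu^{\otimes2}$. Hence $\nu(\mathcal C_f)$ has mean $1/2$ and variance $o(1)$. With probability at least $1/2$, both sides have $\nu$-measure at least $0.45$ and $\nu(\text{bad})\le0.2$. Theorem 7 gives
$$\mathbb E\|PP'\|\ge\beta/2.\tag{15}$$

We now use the hypothesis on $fg$. Join two points of $\Omega$ when their difference lies in $\langle\mathbf e\rangle_{4K}$, and call the components *clusters*. Let $\bar w$ be a fixed representative of the cluster of $w$. Then $M(w)=M(\bar w)$ and $w-\bar w\in\langle\mathbf e\rangle_{4m^2K}$. When $S=s$, put
$$\kappa(w)=\frac1{4N_fN_g}\cdot\frac{\Pr[S-a_1-a_2=s-w]}{\Pr[S=s]}.$$
For $c\in\mathcal C_f$ and $c'\in\mathcal C_g$, we have $\kappa(c+c')=\Pr[a_1=c,a_2=c'\mid S]$.

The variable $S-a_1-a_2$ contains an independent summand $\xi$. Since $\mathbf e$ has length at most $m$, translation by $w-\bar w$ changes the distribution of $\xi$ by $O(1/m)$ in $\ell_1$. Thus $\mathbb E|\kappa(w)-\kappa(\bar w)|=O(1/(mN_fN_g))$, and
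$$\mathbb E\sum_{c\in\mathcal C_f,\,c'\in\mathcal C_g}\big|\nu(c)\nu(c')-\kappa(\overline{c+c'})\big|=o(1).\tag{16}$$

Compare $PP'$, term by term, with
$$P''=\sum_{c\in\mathcal C_f,\,c'\in\mathcal C_g}\psi(f_cg_{c'})\big[\kappa(\overline{c+c'})\big]M(c+c').$$
If $c,c'\in X_0$ have disjoint labels $T(c),T(c')$, only the weight differs, by (12). For any other pair, changing the complex coefficient and the monomial costs at most $2\nu(c)\nu(c')$ in size. Claims 2 and 3 and (16) give
$$\mathbb E\|PP'-P''\|\le800D/\sqrt L+o(1).$$

In $P''$, the weight and the monomial depend only on the cluster of $c+c'$. The sums $\sum f_cg_{c'}$ over different clusters have disjoint spectra, and only the cluster of 0 can contribute the frequency 0. Since $fg$ is constant, all the other sums vanish. Hence $\mathbb E\|P''\|\le\mathbb E\,\kappa(\bar0)\le1/(4N_fN_g)\le\eta$.

By (3), $\mathbb E\|PP'\|\le\beta/4+o(1)$. This contradicts (15). □

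### 3.2 The Partition into Cosets

We alternate Theorem 9, which reduces the covering numbers, with Lemma 4, which removes the torsion that appears as the progression grows.

**Theorem 10.** *For every $\epsilon>0$ there is $C_\epsilon$ with the following property. Let $G$ be any finite Abelian group, and let $f,g:G\to\mathbb C$ be $m$-sparse with $fg$ constant. Then there is a coset tree of index at most $\exp(C_\epsilon m^\epsilon)$ such that:*

*(i) if $fg\ne0$, then on every leaf $f$ is a constant multiple of a character;*

*(ii) if $fg=0$, then on every leaf $f$ or $g$ vanishes identically.*

*Proof.* We may assume $\epsilon<1$. Use Theorem 9 with $\epsilon/3$. By enlarging $m$, which only changes $C_\epsilon$, we may assume that $m$ is large and bounds the total size of the two spectra.

Start with the empty list and $K=1$. In each round, apply Lemma 4 at scale $K^+$, and split the current coset into cosets of $V^\perp$. There is no split if $V$ is trivial. By Observation 1, the restricted functions have covering numbers no larger than before, with respect to the image of the list. Their product is the same constant. On each resulting coset, proceed as follows.

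- If either function is zero, stop.
- If $N_fN_g\ge1/\eta$, extend the list by Theorem 9, replace $K$ by $K^+$, and begin another round.
- Otherwise append all the centres, of which there are at most $2/\eta$, to the list. Both spectra now lie in $\langle\mathbf e\rangle_K$. Split once more, using Lemma 4 at scale $4K$. On each child, either a function vanishes or Lemma 5(1) gives (i).

Every branch has $O(\ln m)$ rounds. So the length of the list and $\ln K^+$ remain $O(m^{\epsilon/3}\ln m)$. In particular, the length stays below $m$, as Theorem 9 requires. Each split has $\ln|V|=O(m^{2\epsilon/3}\ln^2m)$. The logarithm of the index of a leaf is therefore $O(m^{2\epsilon/3}\ln^3m)=O(m^\epsilon)$. □

## 4 Applications

In this section $\epsilon>0$ is arbitrary, and $C_\epsilon$ denotes a suitable constant depending only on $\epsilon$.

### 4.1 Unimodular Polynomials and Cyclotomic Integers

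**Background.** Let $\zeta=e^{2\pi i/p}$. A polynomial $\sum_{x\in\mathbb Z_p^n}f(x)z^x$ with all $|f(x)|=1$ takes the value $p^n\hat f(\gamma)$ at $z=\zeta^{-\gamma}$. So the set of nonzeroes considered in [16] is, up to sign, the spectrum of a unimodular function.

**How the results apply.** Since $\bar f$ has the same sparsity as $f$, we can take $g=\bar f$ in Theorem 10.

**Theorem 11.** *Let $f$ be a unimodular function on a finite Abelian group $G$, with spectrum $Q$ of size $m\ge2$. There is a nontrivial subgroup $V\le\Gamma$ with $|V|\le\exp(C_\epsilon m^\epsilon)$ such that at most one coset of $V$ contains exactly one point of $Q$. In particular, if $p$ is the least prime factor of $|G|$, then*
$$m\ge(\ln p/C_\epsilon)^{1/\epsilon}.$$

*Proof.* Let $x+V^\perp$ be a leaf in Theorem 10(i). By Observation 1, the sum $\sum_{\gamma\in U}\hat f(\gamma)\chi_\gamma(x)$ vanishes for all cosets $U$ of $V$ but one. A sum with exactly one nonzero term cannot vanish. Since $m\ge2$, the subgroup $V$ is nontrivial, so $|V|\ge p$. □

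Thus, for each fixed $A$ and all large primes $p$, every row of a circulant unitary matrix of order $p$ has either one or more than $(\log p)^A$ nonzero entries. The sets of Straus [17] show that this cannot be deduced from the absence of unique differences.

The next result concerns an equation that arises for difference sets and weighing matrices. The unique difference argument gives it only when $p$ is exponentially large in $n$.

**Theorem 12.** *Let $n\ge1$ be an integer and let $p>\exp(C_\epsilon n^\epsilon)$ be prime. Every $X\in\mathbb Z[\zeta]$ with $|X|^2=n$ is an integer times a power of $\zeta$.*

*Proof.* Write $X=\sum_{j=0}^{p-1}u_j\zeta^j$ with integers $u_j$. By subtracting a constant from all the $u_j$, we may assume that 0 is a most frequent value. Suppose $m$ of them are nonzero. Then each $u_i$ differs from at least $m$ of the $u_j$. Taking the trace of $X\bar X$ gives
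$$(p-1)n=\sum_{i<j}(u_i-u_j)^2\ge pm/2,$$
so $m<2n$.

Put $f(x)=\sum_ju_j\zeta^{jx}$. By Galois conjugation, $|f|^2-n$ vanishes at every $x\ne0$, so its $p$ Fourier coefficients are equal. At most $m^2$ of them are nonzero, and $m^2<p$ for a suitable $C_\epsilon$. Hence $|f|^2=n$ everywhere. Theorem 11, applied to $f/\sqrt n$, now forces $m=1$. □

### 4.2 Boolean Functions

**Theorem 13.** *Let $F:G\to\{0,1\}$ satisfy $F=g/h$, where $g$ and $h$ are $m$-sparse and $h$ has no zeroes. Then $F$ is constant on the leaves of a coset tree of index at most $\exp(C_\epsilon m^\epsilon)$. The deterministic communication complexity of $F(x+y)$ is $O_\epsilon(m^\epsilon)$. For $G=\mathbb Z_2^n$, the same bound holds for the parity decision tree depth of $F$.*

*Proof.* Apply Theorem 10(ii) to $g(h-g)=0$. On each leaf either $g=0$ or $g=h$. Two players holding $x$ and $y$ can follow the tree by announcing their cosets modulo the successive subgroups. A step from $U$ to $U'$ costs $2\lceil\log_2[U:U']\rceil\le4\log_2[U:U']$ bits, and these logarithms add up to the logarithm of the index of the leaf. □

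When $h=1$ and $m$ is the sparsity of $F$, the matrix $F(x+y)$ has rank $m$. That case should be compared with the bounds $O(\sqrt m)$ of [20], [18].

The theorem also covers functions whose own sparsity is superpolynomial in $m$. For even $n$, let $\ell_1,\dots,\ell_n$ be sums of $n$ signs each, on disjoint variables, and let $F=1$ when all $\ell_i\ne0$. Take $g=\prod_i\ell_i$ and $h=g+\sum_i1[\ell_i=0]$. Then $m\le n^n+n2^n$, while $F$ has $2^{n(n-1)}$ nonzero coefficients.

**Open Problems.** Two quantitative questions remain.

- Can the index in Theorem 10 be reduced to $\exp((\log m)^{O(1)})$? For Boolean functions on $\mathbb Z_2^n$, this is the log-rank conjecture for XOR functions; see [9].
- If $f$ and $1/f$ are $m$-sparse on $\mathbb Z_p$, with $p$ prime, and $f$ is not a multiple of a character, must $m\ge p^{\Omega(1)}$? When $p$ is odd and $ab=2p+1$, the functions $\sum_{j<a}(-\chi)^j$ and $\sum_{j<b}(-\chi^a)^j$ have product 1, so $\sqrt p$ is the natural target.
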